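# Super-Consistent M-Estimators from a Single Differentially Private Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed histogram is published before anyone has chosen a model. We ask what this costs for M-estimators that locate a jump, which normally converge at rate $1/n$. We study a binary response whose conditional mean jumps from positive to negative across the graph of a function in $[0,1]^d$, $d\ge2$. The design density is bounded, the privacy level is fixed, and the graph follows a linear model known only to the analyst. Suppose the boundary is Lipschitz and the distribution has Hölder smoothness $s$ on each side of it. Then the minimax rate over all differentially private releases is $n^{-2(s+1)/(2s+d+1)}$ for $s\le (d-1)/2$ and $n^{-(d+1)/(2d)}$ for larger $s$, and the ordinary perturbed histogram attains it. For boundaries of smoothness $\beta\ge1$ and $s\ge(d-1)/2$, the minimax rate is the geometric mean of $1/n$ and the nonparametric rate $n^{-\beta/(\beta+d-1)}$. The lower bounds rest on a tensorization inequality for the Fisher information available to an analyst with side information.

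## 1 Introduction

Differential privacy [1] allows a curator to publish one summary of a database for any number of later analyses. Lei [2] showed that a histogram with Laplace noise serves this purpose for regular M-estimators. For any loss with a Lipschitz score and a locally quadratic risk, the histogram yields an estimator with error $O_P(n^{-1/2}+(\sqrt{\log n}/n)^{2/(d+2)})$. The curator does not need to know the loss.

Some M-estimators converge faster than $n^{-1/2}$. When the parameter locates a discontinuity, such as the cutoff of an eligibility rule, the risk has a kink at its minimum and the rate is $1/n$ [3, 4]. This is called super-consistency. It comes from the few records nearest to the discontinuity, whose positions a private release must hide. How much of it survives in a release made without knowledge of the model?

We answer this question for threshold models with a binary response, at a fixed privacy level. Suppose the boundary has smoothness $\beta\ge1$ and the distribution has smoothness $s\ge (d-1)/2$ on each side. Let $r_n=n^{-\beta/(\beta+d-1)}$ be the usual rate for estimating such a boundary with no parametric model. The optimal rate from a single release is

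$$\sqrt{r_n\cdot n^{-1}}.$$

This is faster than $n^{-1/2}$ in every dimension, and slower than $1/n$ for every finite $\beta$ when $d\ge 2$. A curator who knows the model can attain $1/n$ privately, so the whole loss comes from choosing the model afterwards. For Lipschitz boundaries we find the optimal rate for every $s\ge0$. It has an elbow at $s=(d-1)/2$, and the histogram of [2], with a suitable bandwidth, is optimal on both sides of the elbow.

The main difficulty is the lower bound. The analyst's boundary is a feature of the data distribution, so the curator can learn it approximately and adapt the release to it. The analyst knows its shape exactly and can use that knowledge to decode the release. We must rule out every such strategy.

### 1.1 Related work

Perturbed histograms were analyzed as density estimators in [5]. Optimal rates for general-purpose synthetic data are known for Lipschitz queries [6, 7] and smooth queries [8]. Those guarantees concern continuous test functions. Private estimators for a model fixed in advance are studied in [9, 10], and private change-point detection in [11]. We know of no earlier minimax result for super-consistent estimation from a release that does not depend on the model.

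For $d=2$, the exponent $(\beta+1/2)/(\beta+1)$ of $\sqrt{r_n/n}$ is familiar from estimating linear functionals of an unknown boundary from raw data [12, 13, 14]. Those lower bounds do not apply here, because our analyst knows the boundary up to finitely many parameters.

Our estimator adapts Harten's subcell resolution [15], a numerical method for locating a shock from cell averages. Our lower bound is related to those for two-party privacy [16] and for estimating correlations under communication constraints [17]. It uses maximal correlation to control Fisher information, as [18] does in another setting. Its one use of privacy is a resampling step of the kind found in [19].

## 2 Preliminaries

### 2.1 Databases and differential privacy

A database consists of $n$ independent copies of $X=(U,V,Y)\sim P$, where $U\in[0,1]^{d-1}$, $V\in[0,1]$, $Y\in\{-1,1\}$ and $d\ge2$.

**Definition 1.** A randomized release $Z$ is *$(\alpha,\delta)$-private* if $\Pr(Z\in A\mid D)\le e^\alpha\Pr(Z\in A\mid D')+\delta$ for all measurable $A$ and all databases $D,D'$ that differ in one record. It is *$\alpha$-private* if $\delta=0$.

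As in [2], $\alpha>0$ is a constant.

### 2.2 The perturbed histogram

Let $1/h$ be an integer. Divide $[0,1]^d$ into cubes $C_{\mathbf r}$ of side $h$ with centers $a_{\mathbf r}$. Let $n_{\mathbf r,y}$ be the number of records with $(U,V)\in C_{\mathbf r}$ and $Y=y$. The perturbed histogram consists of the values $\hat n_{\mathbf r,y}=n_{\mathbf r,y}+z_{\mathbf r,y}$, where the $z_{\mathbf r,y}$ are independent with density $\frac\alpha4e^{-\alpha|z|/2}$. It is $\alpha$-private [1]. We use it through

$$\hat\mu_{\mathbf r}=(\hat n_{\mathbf r,1}-\hat n_{\mathbf r,-1})/n .$$

### 2.3 M-estimators of a threshold

A *model* $\mathfrak m$ consists of a compact set $\Theta$ in a Euclidean space of dimension at most $p$, together with functions $\gamma_0$ and $\phi$ on $[0,1]^{d-1}$. It specifies

$$\gamma_\theta=\gamma_0+\theta^T\phi,\qquad S_\theta=\{(u,v):v\le\gamma_\theta(u)\},\qquad m(x,\theta)=-y\,\mathbf 1\{(u,v)\in S_\theta\}.$$

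Up to a term free of $\theta$, $m$ is the misclassification loss. Put $M(\theta)=Em(X,\theta)$. Let $f(u,v)$ be the density of $(U,V)$ multiplied by $E(Y\mid U=u,V=v)$, so that $\mu_{\mathbf r}:=E\hat\mu_{\mathbf r}=\int_{C_{\mathbf r}}f$.

For $s>0$, the Hölder ball $\mathcal H^s(L)$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The ball $\mathcal H^0(L)$ contains the measurable functions bounded by $L$. Fix $L\ge4$, $\beta\ge1$ and $s\ge0$, and consider the following conditions.

- **(A1)** For each $\theta\in\Theta$, $\gamma_\theta$ belongs to $\mathcal H^\beta(L)$ and takes values in $[1/4,3/4]$. Each coordinate of $\phi$ belongs to $\mathcal H^1(L)$, and $\int\phi\phi^T\succeq I/L$.
- **(A2)** The density of $(U,V)$ is at most $L$.
- **(A3)** For some $\theta^*\in\Theta$, $f=f_1$ on $S_{\theta^*}$ and $f=f_2$ elsewhere. Here $f_1,f_2\in\mathcal H^s(L)$, with $f_1\ge1/L$ and $f_2\le-1/L$ on $[0,1]^d$.

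Let $\mathcal C(\beta,s)$ be the class of pairs $(\mathfrak m,P)$ satisfying (A1)–(A3), and write $\gamma^*=\gamma_{\theta^*}$. Positive constants $c,C$ depend only on $(\alpha,d,p,L,\beta,s)$. All $O_P$ statements are uniform over the class.

The curator may know these six constants but does not know $\mathfrak m$. An *estimator* is a measurable function of $(Z,\mathfrak m)$. As a benchmark, the exponential mechanism [20] gives the following when the curator does know $\mathfrak m$.

**Proposition 2.** *If the release may depend on $\mathfrak m$, there is an $\alpha$-private estimator with error $O_P(1/n)$ over $\mathcal C(\beta,s)$.*

## 3 Differentially private threshold estimators

### 3.1 Estimation from the perturbed histogram

For $\epsilon>0$, let $\Theta_\epsilon$ be a maximal $\epsilon$-separated subset of $\Theta$. The plug-in estimator of [2], restricted to $\Theta_h$, is

$$\tilde\theta\in\arg\min_{\Theta_h}\hat M,\qquad \hat M(\theta)=-\sum_{\mathbf r}\hat\mu_{\mathbf r}\mathbf 1\{a_{\mathbf r}\in S_\theta\}.$$

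It cannot locate a flat boundary within a cell. When $s>0$ we can do so by extrapolating $f$ from both sides and matching the observed mass in between.

Put $\ell=\lceil s\rceil$ and $\Theta_0=\{\theta\in\Theta:|\theta-\tilde\theta|\le A_0h\}$, where $A_0$ is the constant in Lemma 7. Group the grid on $[0,1]^{d-1}$ into disjoint cubic *blocks* $B$ with $\ell$ intervals per side, ignoring fewer than $\ell$ leftover intervals on each axis. Let $u_B$ be the center of $B$, and let $\pi_B$ be the multiple of $h$ nearest to $\gamma_{\tilde\theta}(u_B)$. Call $B$ *usable* if $|\gamma_\theta-\pi_B|\le Jh$ on $B$ for all $\theta\in\Theta_0$. By (A1), a large enough integer constant $J$ makes every block usable.

Over a usable block, let $R_{B,1}$, $R_B$ and $R_{B,2}$ be the regions where $(v-\pi_B)/h$ lies in

$$(-J-\ell,-J],\qquad(-J,J],\qquad(J,J+\ell],$$

respectively. Let $\hat q_{B,i}$ be the polynomial of degree less than $\ell$ in each variable whose integral over each of the $\ell^d$ cells $C_{\mathbf r}$ of $R_{B,i}$ equals $\hat\mu_{\mathbf r}$. Define

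$$\hat\Psi(\theta)=\sum_{B\text{ usable}}\phi(u_B)\Big(\sum_{C_{\mathbf r}\subset R_B}\hat\mu_{\mathbf r}-\int_{R_B\cap S_\theta}\hat q_{B,1}-\int_{R_B\setminus S_\theta}\hat q_{B,2}\Big),\qquad \hat\theta\in\arg\min_{\Theta_0}|\hat\Psi|. \tag{1}$$

**Theorem 3.** *The following hold over $\mathcal C(1,s)$.*

*(i) If $h\asymp n^{-2/(d+1)}$, then $|\tilde\theta-\theta^*|=O_P(n^{-2/(d+1)})$.*

*(ii) If $s>0$, $h\to0$ and $hn^{2/(d+1)}\to\infty$, then*

$$|\hat\theta-\theta^*|=O_P\Big(h^{1+s}+\sqrt{h/n}+h^{-(d-1)/2}/n\Big). \tag{2}$$

The terms in (2) are the extrapolation bias, the sampling error and the Laplace noise. All three involve only the cells along the boundary.

### 3.2 Lower bounds for all private releases

**Theorem 4.** *Consider either of the following cases:*

*(i) $\beta\ge1$, $s\ge0$ and $\nu_n=n^{-(2\beta+d-1)/(2(\beta+d-1))}$;*

*(ii) $\beta=1$, $0\le s<(d-1)/2$ and $\nu_n=n^{-2(s+1)/(2s+d+1)}$.*

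*There is $c>0$ such that for all large $n$, every $(\alpha,1/n)$-private release $Z$ that does not depend on $\mathfrak m$, and every estimator $\hat\theta$,*

$$\sup_{(\mathfrak m,P)\in\mathcal C(\beta,s)}\Pr\big(|\hat\theta(Z,\mathfrak m)-\theta^*|\ge c\nu_n\big)\ge1/3.$$

*In case (i), this holds even when $(U,V)$ is uniform, $f_1=-f_2=1/2$ and $\gamma_\theta=\gamma_0+\theta$.*

In that last situation the analyst knows the entire distribution except for one scalar shift.

**Corollary 5.** *Let $\bar s=\min\{s,(d-1)/2\}$. The minimax rate over $\mathcal C(1,s)$ from a single private release is*

$$n^{-2(\bar s+1)/(2\bar s+d+1)}.$$

*The perturbed histogram with $h\asymp n^{-2/(2\bar s+d+1)}$ attains it.*

*Proof.* Theorem 4 gives the lower bound. For $s=0$, use Theorem 3(i). For $s>0$ we have $nh^d\le C$, so each term in (2) is $O(h^{1+\bar s})$. $\square$

The table gives the exponent $e$ in the optimal rate $n^{-e}$ for Lipschitz boundaries. The rate is faster than $n^{-1/2}$ exactly when $s>(d-3)/2$.

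| | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| $s=0$ | 2/3 | 1/2 | 2/5 | 1/3 |
| $s=1$ | 3/4 | 2/3 | 4/7 | 1/2 |
| $s\ge(d-1)/2$ | 3/4 | 2/3 | 5/8 | 3/5 |

### 3.3 Smoother boundaries

When $\beta>1$, the curator can estimate the boundary privately from half of the data. The other half is then released as a perturbed histogram on thin cells that follow the estimate.

**Theorem 6.** *Let $\beta\ge1$ and $s\ge(d-1)/2$. There are an $\alpha$-private release that does not depend on $\mathfrak m$ and an estimator such that, over $\mathcal C(\beta,s)$,*

$$|\hat\theta-\theta^*|=O_P\big(n^{-(2\beta+d-1)/(2(\beta+d-1))}\big)=O_P\big(\sqrt{r_n/n}\big).$$

*By Theorem 4(i), this rate is minimax.*

## 4 Further discussion

The loss in Theorem 4 comes from protecting the covariates. If only $Y$ were sensitive, randomized response would preserve (A1)–(A3) with a larger $L$, and every analyst could attain $1/n$.

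Our results have several limits. We have not determined the minimax rate when $\beta>1$ and $s<(d-1)/2$, or its dependence on a vanishing $\alpha$. Both releases are tuned to the smoothness of the class. The first stage in Theorem 6 samples from an exponentially large set, and we make no claim about its computational efficiency.

## 5 Appendix

Three facts are used throughout. First, (A1) and the inequality $\|g\|_1\ge\|g\|_2^2/\|g\|_\infty$ give

$$c|\theta-\theta'|\le\|\gamma_\theta-\gamma_{\theta'}\|_1\le\|\gamma_\theta-\gamma_{\theta'}\|_\infty\le C|\theta-\theta'|. \tag{3}$$

Second, for any $\gamma$ with values in $[0,1]$, write $M(\gamma)=-E[Y\mathbf 1\{V\le\gamma(U)\}]$. By (A3),

$$\|\gamma-\gamma^*\|_1/L\le M(\gamma)-M(\gamma^*)\le L\|\gamma-\gamma^*\|_1. \tag{4}$$

Third, $\Theta_\epsilon$ has a point within $\epsilon$ of $\theta^*$, and at most $(2j+1)^p$ points within $j\epsilon$.

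### 5.1 Proof of Theorem 3

Suppose the cells have volume $\omega$. Let $\xi=\sum_{\mathbf r}c_{\mathbf r}(\hat\mu_{\mathbf r}-\mu_{\mathbf r})$, where $|c_{\mathbf r}|\le1$ and at most $N$ coefficients are nonzero. Then $n\xi$ is a sum of $n$ independent bounded centered variables, each of variance at most $LN\omega$, plus a weighted sum of at most $2N$ Laplace variables. Put $\sigma^2=N(\omega/n+1/n^2)$. Applying Bernstein's inequality to each sum gives

$$E\xi^2\le C\sigma^2,\qquad \Pr(|\xi|\ge x)\le4\exp\big(-c\min\{x^2/\sigma^2,\,nx\}\big). \tag{5}$$

The proof has two lemmas. The first places the plug-in estimator within a few cells of the truth.

**Lemma 7.** *Let $b_n=\min\{nh,n^2h^{d+1}\}$. There is an integer constant $A_0$ such that, for all integers $A\ge A_0$,*

$$\Pr(|\tilde\theta-\theta^*|>Ah)\le C\sum_{j\ge A}j^pe^{-cjb_n}.$$

*Proof.* The graph of $\gamma_\theta$ meets at most $Ch^{1-d}$ cells, so $|E\hat M-M|\le Ch$. Choose $\theta^\circ\in\Theta_h$ within $h$ of $\theta^*$, and let $\theta\in\Theta_h$ satisfy $t=|\theta-\theta^*|\ge A_0h$. For large $A_0$, (3) and (4) give $E[\hat M(\theta)-\hat M(\theta^\circ)]\ge ct$.

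This difference involves at most $Cth^{-d}$ cells. Hence (5) applies with $\sigma^2\le Ct(1/n+h^{-d}/n^2)\le Cth/b_n$, and

$$\Pr(\tilde\theta=\theta)\le\Pr\big(\hat M(\theta)\le\hat M(\theta^\circ)\big)\le4e^{-cb_nt/h}.$$

Now sum over the shells $jh<t\le(j+1)h$. $\square$

The second lemma analyzes (1). We state it for more general cells, which are needed for Theorem 6. Let the grid on $[0,1]^{d-1}$ have mesh $w\ge h$. Let each $\pi_B$ be a polynomial whose degree and coefficients are bounded by a constant. The cells over $B$ are the boxes of width $w$ and height $h$ in the coordinates $(u,v-\pi_B(u))$, and $\hat q_{B,i}$ is a polynomial in these coordinates. The other definitions in Section 3.1 are unchanged.

**Lemma 8.** *Let $s>0$, let $\tilde\theta$ and the $\pi_B$ be nonrandom, and let $A_0$ and $J$ be constants. Suppose that $\theta^*\in\Theta_0$ and that the usable blocks cover $[0,1]^{d-1}$ except for measure at most $1/(2pL^3)$. Then, for small enough $w$,*

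$$E|\hat\theta-\theta^*|\le C\big(hw^s+\sqrt{h/n}+w^{-(d-1)/2}/n\big).$$

*Proof.* For small $w$, all regions over usable blocks lie in $[0,1]^d$. A univariate polynomial of degree less than $\ell$ with zero integral over $\ell$ disjoint intervals has $\ell$ roots, so it vanishes. By taking tensor products, $\hat q_{B,i}$ exists and is unique. With $\omega=w^{d-1}h$, it has the form

$$\hat q_{B,i}=\sum_{C_{\mathbf r}\subset R_{B,i}}\frac{\hat\mu_{\mathbf r}}{\omega}\,e_{\mathbf r}\Big(\frac{u-u_B}{w},\frac{v-\pi_B(u)}{h}\Big), \tag{6}$$

where the $e_{\mathbf r}$ come from a fixed finite list of polynomials.

In the coordinates $(u,v-\pi_B(u))$, the three regions over $B$ form a box of diameter at most $Cw$. On this box $f_i$ lies in $\mathcal H^s(C)$, so it is within $Cw^s$ of a Taylor polynomial of degree less than $\ell$. Formula (6) reproduces such polynomials from their cell integrals. Hence $|E\hat q_{B,i}-f_i|\le Cw^s$ on $R_B$. The regions $R_B$ have total volume at most $2Jh$, so $\sup_{\Theta_0}|E\hat\Psi-\Psi|\le Chw^s$, where

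$$\Psi(\theta)=\sum_{B\text{ usable}}\phi(u_B)\int_B\int_{\gamma_\theta(u)}^{\gamma^*(u)}(f_1-f_2)\,dv\,du .$$

Put $\Delta=\theta^*-\theta$. The inner integral equals $\Delta^T\phi(u)$ times a number in $[2/L,2L]$. Also $|\phi(u)-\phi(u_B)|\le Cw$ on $B$. Since $(\Delta^T\phi)^2\le pL^2|\Delta|^2$, the integral of $(\Delta^T\phi)^2$ over the usable blocks is at least $|\Delta|^2/(2L)$. Thus

$$\Delta^T\Psi(\theta)\ge(L^{-2}-Cw)|\Delta|^2,$$

and $|\Psi(\theta)|\ge c|\theta-\theta^*|$ for small $w$.

By (6), the coefficient of each $\hat\mu_{\mathbf r}$ in $\hat\Psi(\theta)$ is a polynomial in $(\theta-\tilde\theta)/h$ of degree at most $\ell$, with bounded coefficients. This argument has norm at most $A_0$ on $\Theta_0$. So $\sup_{\Theta_0}|\hat\Psi-E\hat\Psi|$ is at most a constant times the sum of boundedly many variables $|\xi|$ of the form (5), each with $N\le Cw^{1-d}$. Its expectation is at most $C(\sqrt{h/n}+w^{-(d-1)/2}/n)$.

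Finally, $\Psi(\theta^*)=0$ and $|\hat\Psi(\hat\theta)|\le|\hat\Psi(\theta^*)|$. Therefore $c|\hat\theta-\theta^*|\le|\Psi(\hat\theta)|\le2\sup_{\Theta_0}|\hat\Psi-\Psi|$. $\square$

*Proof of Theorem 3.* In part (i), $b_n$ is bounded away from zero, and Lemma 7 gives the claim.

In part (ii), $b_n\to\infty$. With probability tending to one, $\tilde\theta$ lies in the nonrandom set $\{\theta\in\Theta_h:|\theta-\theta^*|\le A_0h\}$, which has at most $(2A_0+1)^p$ points. As in Le Cam's discretization argument, apply Lemma 8 with $w=h$ to each of these points. Markov's inequality and a union bound give (2). $\square$

### 5.2 Proof of Theorem 4

We draw the boundary at random from independent local bumps and reveal them to the analyst. Privacy limits the information about a shift of each bump. Adding these contributions by the triangle inequality would lose a factor equal to the number of bumps. The first lemma shows that they add as though they were orthogonal. Here $\|\cdot\|$ is the $L^2$ norm of a random variable, and a subscript $-k$ omits coordinate $k$.

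**Lemma 9.** *Let $(D_k,G_k)$, $1\le k\le K$, be independent pairs, and let $Z$ be conditionally independent of $G=(G_k)$ given $D=(D_k)$. Suppose that the conditional law of $G_k$ given $D_k$ is almost surely at least $\eta_k$ times its marginal law $\Pi_k$, where $\eta_k>0$. If $\xi_k=\xi_k(D_k,G_k)$ are square integrable and $E(\xi_k\mid D_k)=0$, then*

$$\Big\|E\Big(\sum_k\xi_k\,\Big|\,Z,G\Big)\Big\|^2\le\sum_k\frac1{\eta_k}\big\|E(\xi_k\mid Z,G,D_{-k})\big\|^2 .$$

*Proof.* Define

$$\mathcal F_k=\sigma(Z,G,D_1,\dots,D_{k-1}),\qquad\mathcal G_k=\sigma(Z,G_{-k},D_1,\dots,D_{k-1}),$$

and $\zeta_k=E(\sum_{l\ge k}\xi_l\mid\mathcal F_k)$. The left side of the claim is $\|\zeta_1\|^2$, and $\zeta_{K+1}=0$. Fix $k$ and put

$$e=E(\xi_k\mid\mathcal F_k),\qquad\zeta'=E(\zeta_{k+1}\mid\mathcal F_k),\qquad\zeta''=E(\zeta_{k+1}\mid\mathcal G_k).$$

Then $\zeta_k=e+\zeta'$. Given $D_k$, the variable $G_k$ is independent of $(Z,D_{-k},G_{-k})$. This has three consequences:

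1. $E(e\mid\mathcal G_k)=0$, because $E(\xi_k\mid\mathcal G_k,D_k)=E(\xi_k\mid D_k)=0$.
2. $\zeta_{k+1}$ is measurable with respect to $\mathcal G_k\vee\sigma(D_k)$.
3. The conditional law of $G_k$ given $\mathcal G_k\vee\sigma(D_k)$ is at least $\eta_k\Pi_k$.

Write $\zeta'=\zeta'(G_k)$, where $\zeta'(g)$ is $\mathcal G_k$-measurable for each fixed $g$. By 2 and 3,

$$\|\zeta_{k+1}-\zeta'\|^2\ge\eta_k\int\|\zeta_{k+1}-\zeta'(g)\|^2\,\Pi_k(dg)\ge\eta_k\|\zeta_{k+1}-\zeta''\|^2 .$$

Let $x=\|\zeta'-\zeta''\|$ and $y=\|\zeta_{k+1}-\zeta'\|$. By orthogonality, the last display reads $y^2\ge\eta_k(x^2+y^2)$. Thus $x\le y\sqrt{\eta_k^{-1}-1}$. Using 1,

$$\begin{aligned}\|\zeta_k\|^2&=\|e\|^2+2E[e(\zeta'-\zeta'')]+\|\zeta_{k+1}\|^2-y^2\\&\le\|\zeta_{k+1}\|^2+\|e\|^2+2\|e\|\,y\sqrt{\eta_k^{-1}-1}-y^2\\&\le\|\zeta_{k+1}\|^2+\|e\|^2/\eta_k .\end{aligned}$$

Jensen's inequality gives $\|e\|\le\|E(\xi_k\mid Z,G,D_{-k})\|$. Sum over $k$. $\square$

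The next lemma combines this inequality with privacy. For $|f|\le1$, let $P_f$ be the law under which $(U,V)$ is uniform and $E(Y\mid U,V)=f(U,V)$. In the lemma, $x$ denotes a point of $[0,1]^d$.

**Lemma 10.** *Let $T_1,\dots,T_K$ be disjoint subsets of $[0,1]^d$, each of volume $\lambda/n$ with $\lambda\le1$, whose union $T$ has volume $|T|<1$. Let $G_1,\dots,G_K$ be independent with law $\Pi$. Let $f^0,f^1$ be functions of $(x,G)$, bounded in absolute value by $3/4$. Assume that on $T_k$ they depend on $G$ only through $G_k$, and that off $T$ they coincide and do not depend on $G$. Suppose that $\Delta=f^1-f^0$ satisfies*

$$\frac1{|T_k|}\int_{T_k}|\Delta(x;g)|\,dx\le t\ \text{ for all }k,g,\qquad\int|\Delta(x;g)|\,\Pi(dg)\le t\ \text{ for all }x\in T. \tag{7}$$

*Let $\mathbb P^i$ be the law of $(Z,G)$ when an $(\alpha,\delta)$-private mechanism that does not depend on $G$ is applied to $n$ records from $P_{f^i}$. Then*

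$$\mathrm{TV}(\mathbb P^0,\mathbb P^1)\le2|T|+C\sqrt{K\lambda^{1+\iota}t^2+K\lambda t\delta} \tag{8}$$

*with $\iota=0$. If also $\int\Delta(x;g)\,\Pi(dg)=0$ for all $x\in T$, then (8) holds with $\iota=1$.*

*Proof.* **Step 1: Poisson sampling.** Extend the mechanism to any finite multiset $D$ of records located in $T$, as follows. List $D$ in random order, and continue the list with independent records conditioned to lie outside $T$. Keep the first $n$ entries, shuffle them, and apply the mechanism. The law of the added records depends on neither $G$ nor $i$.

Inserting one record in the list changes the retained multiset by at most one replacement, and the two shuffles can be coupled to differ in at most one position. So the extended mechanism is $(\alpha,\delta)$-private under addition or removal of a record.

If $D$ consists of a $\mathrm{Binomial}(n,|T|)$ number of independent records conditioned to lie in $T$, the output has the original law. This binomial law is within total variation $|T|$ of $\mathrm{Poisson}(n|T|)$ [21]. At a cost of $2|T|$, we may therefore take the number of records to be Poisson. Let $D_k$ be the part of $D$ in $T_k$. The pairs $(D_k,G_k)$ are now independent. The size $N_k$ of $D_k$ is $\mathrm{Poisson}(\lambda)$ and is independent of $G_k$.

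**Step 2: reduction to a score.** Put $f^\tau=f^0+\tau\Delta$ for $\tau\in[0,1]$. Given $G$, the likelihood of $D$ relative to uniformly random labels is $\prod_{(x,y)\in D}(1+yf^\tau(x))$. Its logarithmic derivative in $\tau$ is $\sum_k\xi_k$, where

$$\xi_k=\sum_{(x,y)\in D_k}\varsigma(x,y),\qquad\varsigma(x,y)=\frac{y\Delta(x)}{1+yf^\tau(x)}.$$

Let $W_k=\max\{N_k,1\}$, so that $|\xi_k|\le6W_k$. For an event $A$ determined by $(Z,G)$, dominated convergence gives $\frac d{d\tau}\Pr_\tau(A)=E_\tau(\mathbf 1_A\sum_k\xi_k)$. Hence the total variation in the Poisson model is at most

$$\sup_\tau\Big\|E_\tau\Big(\sum_k\xi_k\,\Big|\,Z,G,W\Big)\Big\|. \tag{9}$$

**Step 3: tensorization.** Fix $\tau$. In this step and the next, all laws and norms are conditional on $W$. The pairs $(D_k,G_k)$ remain independent, and $G_k\sim\Pi$. Each likelihood factor lies in $[1/4,7/4]$. So the conditional density of $G_k$ given $D_k$, relative to $\Pi$, lies in $[7^{-W_k},7^{W_k}]$.

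Put $a_k=E(\xi_k\mid D_k)$ and $b_k=E(\xi_k\mid Z,G,D_{-k})$. The $a_k$ are independent. They have mean zero, because $\varsigma$ has mean zero given $x$ and $G$. Apply Lemma 9 to $\xi_k-a_k$, and Jensen's inequality to $\sum_ka_k$. This gives

$$\Big\|E\Big(\sum_k\xi_k\,\Big|\,Z,G\Big)\Big\|^2\le6\sum_k7^{W_k}\big(\|a_k\|^2+\|b_k\|^2\big). \tag{10}$$

The second bound in (7) gives

$$|a_k|\le4N_k7^{W_k}t. \tag{11}$$

If $D_k$ is a single record $(x,y)$, Bayes' formula gives $a_k=y\int\Delta\,d\Pi\big/\int(1+yf^\tau)\,d\Pi$. Under the additional hypothesis of the lemma, $a_k$ therefore vanishes whenever $N_k\le1$.

**Step 4: privacy.** Condition further on $(G,D_{-k})$. Then $b_k=b(Z)$ for a function with $|b|\le6W_k$ everywhere. Let $H(D_k)=E(|b(Z)|\mid D_k)$. If $D_k$ and $D_k'$ differ by at most two additions or removals, privacy gives

$$H(D_k)\le e^{2\alpha}H(D_k')+CW_k\delta. \tag{12}$$

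We have

$$Eb^2=E(b\,\xi_k)\le E\Big[H(D_k)\sum_{X\in D_k}|\varsigma(X)|\Big].$$

If $W_k\ge2$, then $D_k$ consists of $W_k$ independent records. In the term for $X$, apply (12) with $X$ replaced by an independent copy. If $W_k=1$, then $D_k$ has at most one record, and we apply (12) with an independent copy of $D_k$. In both cases $D_k'$ has the law of $D_k$ and is independent of the factor involving $\varsigma$.

For a record in $T_k$, the mean of $|\varsigma|$ is the average of $|\Delta|$ over $T_k$, which is at most $t$. With $\bar N_k=E(N_k\mid W_k)$, we obtain $Eb^2\le C\bar N_kt\,(E|b|+W_k\delta)$. Since $E|b|\le(Eb^2)^{1/2}$, it follows that

$$\|b_k\|^2\le C\big(\bar N_k^2t^2+\bar N_kW_kt\delta\big). \tag{13}$$

**Step 5: averaging over $W$.** If $W_k=1$, then $\bar N_k=\lambda/(1+\lambda)\le\lambda$. Otherwise $\bar N_k=W_k=N_k$. Since $\lambda\le1$, each constant $A$ satisfies $E[A^{N_k}\mathbf 1\{N_k\ge2\}]\le C_A\lambda^2$. So (11) and (13) give

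$$E[7^{W_k}a_k^2]\le C\lambda^{1+\iota}t^2,\qquad E[7^{W_k}b_k^2]\le C(\lambda^2t^2+\lambda t\delta).$$

Substitute these bounds in (10) and (9). $\square$

*Proof of Theorem 4.* **The models.** Regard $[0,1]^{d-1}$ as a torus, and let $1/w$ be a multiple of 4. Fix smooth functions $\psi,\chi:\mathbb R^{d-1}\to[0,1]$ with the following properties. The function $\psi$ is supported in $[-1,1]^{d-1}$, and its integer translates sum to one. The function $\chi$ equals one on $[-1,1]^{d-1}$ and is supported in $(-2,2)^{d-1}$.

For each grid point $wj$ of the torus, put $\psi_j(u)=\psi(u/w-j)$ and $\chi_j(u)=\chi(u/w-j)$, extended periodically. Color the indices $j$ by their residues modulo 4, using the colors $1,\dots,\kappa$, where $\kappa=4^{d-1}$.

Let the $G_j$ be independent, with a smooth density supported in $[-1,1]$ and distribution function $F$. Put $h=c_1w^\beta$, and define the model $\mathfrak m_G$ by

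$$\gamma_0=\tfrac12+h\sum_jG_j\chi_j,\qquad\phi\equiv1,\qquad\Theta=[0,1/8].$$

At most $\kappa$ of the $\chi_j$ are nonzero at any point. Hence (A1) holds for a small constant $c_1$, which we now fix.

**The distributions.** We compare $\theta^*=0$ with $\theta^*=\rho h$, where $\rho\le1$, by moving the boundary one color at a time. For $0\le i\le\kappa$, let

$$g_i=\gamma_0+\rho h\sum_{\mathrm{color}(j)\le i}\psi_j .$$

Thus $g_0=\gamma_0$ and $g_\kappa=\gamma_0+\rho h$. For $j$ of color $i$, let

$$I_j(u,v)=\mathbf 1\{g_{i-1}(u)<v\le g_{i-1}(u)+\rho h\psi_j(u)\},$$

and let $\bar I_j$ be its average over $G_j$ alone. The function $g=g_{i-1}-hG_j\chi_j$ does not involve $G_j$. Since $\chi_j=1$ wherever $\psi_j\ne0$,

$$\bar I_j=F\Big(\frac{v-g}h\Big)-F\Big(\frac{v-g}h-\rho\psi_j\Big)=\rho\psi_j\int_0^1F'\Big(\frac{v-g}h-r\rho\psi_j\Big)\,dr. \tag{14}$$

Take $\iota=0$ in case (i) and $\iota=1$ in case (ii), and set

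$$f^{(i)}=\mathbf 1\{v\le g_i(u)\}-\tfrac12-\iota\sum_{\mathrm{color}(j)\le i}\bar I_j .$$

By (14), $0\le\sum_j\bar I_j\le C\rho$. This is at most $1/4$ for small $\rho$, and then $|f^{(i)}|\le3/4$.

The pair $(\mathfrak m_G,P_{f^{(0)}})$ belongs to $\mathcal C(\beta,s)$, with $\theta^*=0$. In case (i), so does $(\mathfrak m_G,P_{f^{(\kappa)}})$, with $\theta^*=\rho h$. In case (ii) we have $h=c_1w$, and (14) shows that the derivatives of $\sum_j\bar I_j$ of each fixed order $l$ are $O(\rho w^{-l})$. The sum therefore lies in $\mathcal H^s(C\rho w^{-s})$. The second pair then belongs to $\mathcal C(1,s)$, with $\theta^*=\rho h$, provided that $\rho\le c_0w^s$ for a small constant $c_0$.

**Applying Lemma 10.** Fix a color $i$ and condition on the $G_j$ of all other colors. The boxes

$$T_j=w\big(j+(-2,2)^{d-1}\big)\times\big[\tfrac12-(\kappa+1)h,\ \tfrac12+(\kappa+1)h\big]$$

of color $i$ are disjoint. The functions $f^{(i-1)}$ and $f^{(i)}$ depend on $G_j$ only within $T_j$. Their difference is $I_j-\iota\bar I_j$ on $T_j$, and zero outside these boxes.

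Both bounds in (7) hold with $t=C\rho$, because $I_j$ marks a strip of height at most $\rho h$ and $\bar I_j\le C\rho$. When $\iota=1$, the difference has mean zero over $G_j$. Moreover $|T|\asymp h$, $K\lambda\asymp nh$ and $\lambda\asymp nw^{d-1}h$.

Suppose $\lambda\le1$. Apply Lemma 10 with $\delta=1/n$, average over the variables we conditioned on, and sum over the colors. The laws of $(Z,G)$ under $f^{(0)}$ and $f^{(\kappa)}$ are then within total variation

$$C\big(\sqrt h+\rho\sqrt{nh\lambda^\iota}\big). \tag{15}$$

**Choice of scales.** In case (i), take $w\asymp n^{-1/(\beta+d-1)}$ with $\lambda\le1$, and take $\rho=c_0/\sqrt{nh}$. Then $\rho h=c_0\sqrt{h/n}\asymp\nu_n$.

In case (ii), take $w\asymp n^{-2/(2s+d+1)}$ and $\rho=c_0w^s$. Then $\lambda\to0$, because $s<(d-1)/2$. Also $\rho^2nh\lambda\asymp c_0^2n^2w^{2s+d+1}\asymp c_0^2$ and $\rho h\asymp\nu_n$.

In both cases, (15) is at most $1/3$ for small $c_0$ and large $n$. Any estimator $\hat\theta(Z,\mathfrak m_G)$ is a function of $(Z,G)$. Its probabilities of an error of at least $\rho h/2$ under the two laws therefore sum to at least $2/3$. One of them is at least $1/3$, and it is an average over members of $\mathcal C(\beta,s)$. $\square$

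### 5.3 Proofs of Proposition 2 and Theorem 6

Both proofs use the following standard analysis of the exponential mechanism [20].

**Lemma 11.** *Let $\Gamma$ be a finite set of functions from $[0,1]^{d-1}$ to $[0,1]$. Draw $\hat\gamma=\gamma\in\Gamma$ with probability proportional to $\exp\big(\frac\alpha4\sum_iY_i\mathbf 1\{V_i\le\gamma(U_i)\}\big)$. Then $\hat\gamma$ is $\alpha$-private. If (A2) and (A3) hold and some $\gamma^\circ\in\Gamma$ has $\|\gamma^\circ-\gamma^*\|_1\le\epsilon$, then every $\gamma\in\Gamma$ satisfies*

$$\Pr(\hat\gamma=\gamma)\le\exp\big(-cn\|\gamma-\gamma^*\|_1+Cn\epsilon\big).$$

*Proof.* Replacing a record changes the sum in the exponent by at most 2, which gives privacy. Put $t=\|\gamma-\gamma^*\|_1$ and $\xi_i=Y_i(\mathbf 1\{V_i\le\gamma(U_i)\}-\mathbf 1\{V_i\le\gamma^\circ(U_i)\})$. By (4) and (A2),

$$E\xi_i\le L\epsilon-t/L,\qquad E\xi_i^2\le L(t+\epsilon).$$

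Let $b=\min\{\alpha/4,1/(2L^2)\}$. Given the data, $\gamma$ is selected with probability at most $\min\{1,e^{\alpha\sum_i\xi_i/4}\}\le e^{b\sum_i\xi_i}$. Take expectations and use $Ee^{b\xi_i}\le\exp(bE\xi_i+b^2E\xi_i^2)$. $\square$

*Proof of Proposition 2.* Apply Lemma 11 to $\Gamma=\{\gamma_\theta:\theta\in\Theta_{1/n}\}$ with $\epsilon=C/n$. By (3), for each positive integer $A$ the error exceeds $A/n$ with probability at most $C\sum_{j\ge A}j^pe^{-cj}$. $\square$

*Proof of Theorem 6.* Put $w=1/\lceil n^{1/(\beta+d-1)}\rceil$ and $h=w^\beta$. Let $\Gamma$ be a maximal $h$-separated subset, in the supremum norm, of the functions in $\mathcal H^\beta(L)$ with values in $[1/4,3/4]$. The entropy bound for Hölder balls [22, Theorem 2.7.1] gives $\log|\Gamma|\le Ch^{-(d-1)/\beta}\le Cnh$.

The curator draws $\hat\gamma$ as in Lemma 11 from the first half of the records. By a union bound, $\|\hat\gamma-\gamma^*\|_1\le Ch$ with probability tending to one. For each block $B$ of side $\ell w$, let $\pi_B$ be the Taylor polynomial of $\hat\gamma$ at $u_B$ of degree $\lceil\beta\rceil-1$. Then $|\hat\gamma-\pi_B|\le Ch$ on $B$.

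The curator releases $\hat\gamma$ together with the perturbed histogram of the second half on the cells defined before Lemma 8. Each record enters only one stage, so the release is $\alpha$-private. It does not depend on $\mathfrak m$.

The analyst chooses $\tilde\theta\in\Theta$ to minimize $\|\gamma_\theta-\hat\gamma\|_1$. Work on the event $\|\hat\gamma-\gamma^*\|_1\le Ch$. The function $g=\gamma_{\tilde\theta}-\hat\gamma$ then satisfies $\|g\|_1\le Ch$. By (3), $|\tilde\theta-\theta^*|\le A_0h$ for a suitable constant $A_0$, which we use to define $\Theta_0$.

On each block, $g$ is within $Ch$ of a polynomial of bounded degree. Equivalence of norms on such polynomials gives

$$\sup_B|g|\le C\Big(h+\frac1{|B|}\int_B|g|\Big).$$

By Markov's inequality, the blocks on which the average of $|g|$ exceeds $Ah$ have total measure at most $C/A$. Choose the constant $A$ so that this is at most $1/(4pL^3)$. Then choose the constant $J$ so that all remaining blocks are usable. The leftover grid intervals cover measure $O(w)$, so Lemma 8 applies conditionally on the first half of the data. It yields

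$$|\hat\theta-\theta^*|=O_P\big(hw^s+\sqrt{h/n}+w^{-(d-1)/2}/n\big).$$

Since $s\ge(d-1)/2$ and $n\asymp w^{-(\beta+d-1)}$, each term is $O(w^{\beta+(d-1)/2})=O(\sqrt{r_n/n})$. $\square$
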